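# Generalized Entropy Distances between Clusterings: A Polylogarithmic Separation from the Shannon Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**—Luo, Xiong, Zhan, Wu, and Shi showed that a partition entropy $\mathcal H$ obeying three inequality postulates induces the distance $2\mathcal H(\pi\wedge\sigma)-\mathcal H(\pi)-\mathcal H(\sigma)$ between clusterings. We ask whether all such distances reduce to the Shannon distance when a change of data set, a change of scale, and a constant-factor error are allowed. They do not. We construct one bounded partition entropy with the following property. For every $m$ there is a $\theta>0$ such that, for every $\varepsilon>0$ and all large $n$, some family of at most $n$ clusterings needs distortion at least $(\log n)^\theta$ in the Shannon distance on any data set, although any $m$ of them need distortion at most $1+\varepsilon$. Distortion $O(\log n)$ always suffices. The proof also shows that submodularity, together with any finite list of linear inequalities among distances, cannot characterize the Shannon distance up to a constant factor. We do not compute $\theta$, and the data sets in the construction are very large.

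**Index Terms**—Clustering validation, partition entropy, variation of information, polymatroid, metric distortion.

## 1 Introduction

External clustering validation measures a distance between two partitions of a data set. A standard choice is the Shannon distance, also called the variation of information [19]. Luo et al. [16] placed it in a general framework built on the postulates of [17]. They showed that the triangle law needs only monotonicity of conditional entropy and a chain inequality, and they obtained the Pal distance, the Van Dongen criterion, and the Mirkin metric as further examples.

All of these examples can be imitated by the Shannon distance. Given finitely many clusterings, there are clusterings of another data set whose Shannon distances agree with the given distances up to scale and a factor of four (Section 6). It is therefore natural to try to improve [16, Theorem 4] from "the induced distance obeys the triangle law" to "the induced distance is a Shannon distance up to a constant factor."

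We show that this improvement is impossible. For one fixed partition entropy, the factor needed for $n$ clusterings grows at least as a positive power of $\log n$, and it is never more than $O(\log n)$. For each fixed $m$, the lower bound survives, with an exponent depending on $m$, even if every $m$ of the clusterings must be almost exactly Shannon.

Several lines of work are related. Hutter [11] asked which properties the algorithmic information distance has besides being a metric, and proved embedding and nonembedding results that Hou [9] continued. Distances induced by submodular functions appear in [5] and [13]. Zhang and Yeung [22] proved that submodularity does not characterize Shannon entropy, and Matúš [18] proved that no finite list of linear inequalities does. These two results are the closest to ours, but they concern exact representation and leave a constant-factor representation possible. Blasiak et al. [2] amplified a different gap, between linear and nonlinear codes. Local and global embeddability into $\ell_1$ are compared in [1].

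The dichotomy of Mendel and Naor [20] turns one nonembeddable metric into metrics of polylogarithmic distortion, but it does not keep those metrics within a prescribed class. Our hard metrics must themselves come from a submodular function. As a result, no argument that uses only the basic Shannon inequalities can prove any distortion for them. The main new step is an amplification that preserves submodularity. To our knowledge, an unbounded gap between submodular and Shannon distances has not been shown before.

**Overview.** Section 2 gives the definitions. Section 3 builds a finite submodular metric that violates a law of the Shannon distance, and Section 4 amplifies the violation. Section 5 realizes the resulting metrics by one partition entropy. Section 6 treats the other distances of [16] and normalization. Section 7 concludes.

## 2 Basic Concepts

We use the notation of [16]. For partitions of a finite set $A$, the relation $\pi\subseteq\pi'$ means that $\pi$ refines $\pi'$, and $\pi\wedge\sigma$ is the common refinement. Let $\mathcal H(\pi)$ be a symmetric function of the relative block sizes of $\pi$ that ignores zero entries, and put
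$$\mathcal C^2(\pi,\sigma)=\mathcal H(\pi\wedge\sigma)-\mathcal H(\pi).$$

**Definition 1** ([16], [17]). *$\mathcal H$ is a partition entropy, with conditional entropy $\mathcal C^2$, if it satisfies the following postulates on every finite set:*

1. *$\mathcal H$ is Schur-concave;*
2. *$\mathcal C^2(\pi,\sigma)\le\mathcal C^2(\pi',\sigma)$ whenever $\pi\subseteq\pi'$;*
3. *$\mathcal C^2(\pi,\sigma')\le\mathcal C^2(\pi,\sigma)$ whenever $\sigma\subseteq\sigma'$.*

The induced distance is $d^2_{\mathcal H}(\pi,\sigma)=\mathcal C^2(\pi,\sigma)+\mathcal C^2(\sigma,\pi)$. Shannon entropy gives the Shannon distance $d_{sha}$.

**Distortion.** For a finite set $V$, a *scaled Shannon distance* on $V$ is a function $\mu\,d_{sha}(\pi_x,\pi_y)$, where $\mu>0$ and the $\pi_x$, $x\in V$, are partitions of any one finite set. Let $\mathcal E(V)$ be the closure of the set of these functions.

**Definition 2.** *The Shannon distortion $\mathrm{sd}(V,d)$ of a finite metric space is the infimum of the numbers $D\ge1$ such that $d\le\rho\le Dd$ for some $\rho\in\mathcal E(V)$.*

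Taking the closure does not change this infimum.

**Polymatroids.** A polymatroid on $V$ is a monotone submodular function $h$ on the subsets of $V$ with $h(\emptyset)=0$. We write unions by juxtaposition and use the usual notation
$$h(S|T)=h(ST)-h(T),\qquad I(S;T|U)=h(S|U)-h(S|TU).$$
We say that $T$ *determines* $S$ if $h(S|T)=0$. Put
$$d_h(x,y)=2h(xy)-h(x)-h(y).$$
If $d_h$ is positive on distinct points, we call it a *polymatroid metric*. By Postulates 2 and 3, the restriction of any $d^2_{\mathcal H}$ to a family of partitions of $A$ has the form $d_h$, with $h(S)=\mathcal H(\bigwedge_{x\in S}\pi_x)-\mathcal H(\{A\})$.

We call $h$ *linear* if $h(S)=q^{-1}\dim\sum_{x\in S}U_x$ for a positive integer $q$ and subspaces $U_x$ of a finite-dimensional rational vector space. We need three standard facts.

**Fact I.** $\mathcal E(V)$ is a closed convex cone, because Shannon distances add under products of data sets. For any labeling $\phi$ of $V$, it contains $\mathbf 1[\phi(x)\ne\phi(y)]$: give each label an independent fair bit. Hence it contains all $\ell_1$ metrics. Every $n$-point metric embeds in $\ell_1$ with distortion $O(\log n)$ [3], so $\mathrm{sd}(V,d)=O(\log |V|)$.

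**Fact II.** If $h$ is linear, then $d_h$ is a scaled Shannon distance. To see this, reduce integer generators of the $U_x$ modulo a prime that preserves all ranks, regard them as linear forms, and partition their finite domain by their values.

Linearity is preserved by sums, by nonnegative rational multiples, and by the operation
$$h(S)\ \longmapsto\ \min\{h(S),\,h(S\cup F)-w\},\qquad w\in\mathbb Q,\quad 0\le w\le h(F).\tag{1}$$
For (1), take direct sums of copies until $qw$ is an integer. Then take the quotient by a generic $qw$-dimensional subspace of $\sum_{x\in F}U_x$. The case $F=V$ shows that truncation at a positive rational value preserves linearity.

**Fact III.** In every polymatroid,
$$d_h(x,z)+d_h(z,y)-d_h(x,y)=2h(z|xy)+2I(x;y|z).\tag{2}$$
Also, for any $W$ and any $S,T,U\subseteq\Omega$,
$$I(W;\Omega|U)\le I(W;\Omega|S)+I(W;\Omega|T)+I(S;T|U).\tag{3}$$
Indeed, the left side of (3) equals $I(W;S|U)+I(W;\Omega|SU)$, and $I(W;S|U)\le I(S;T|U)+I(W;S|TU)$.

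## 3 A Metric That the Shannon Distance Cannot Realize

Throughout Sections 3 and 4, fix an integer $m\ge1$ and put $N=4m+2$.

### 3.1 The Configuration

Let $\Gamma$ have the points $o$ and $a_i,b_i,c_i$, where $i=1,\dots,N$ is read modulo $N$. Its lines are
$$O_i=\{o,a_i,b_i\},\quad A_i=\{a_i,a_{i+1},c_i\},\quad B_i=\{b_i,b_{i+1},c_i\},\quad \ell=\{c_1,\dots,c_{N-1}\}.$$
Thus two $N$-gons are in perspective from $o$, and all pairs of corresponding sides except one meet on $\ell$. Over a field, Desargues' theorem would force $c_N$ onto $\ell$ as well.

Add a disjoint *mirror copy* of $\Gamma$ in which points and lines exchange roles. Let $L$ consist of the points and lines of both copies, ordered by incidence, together with a bottom $\bot$ and a top $\top$. Write $u^*$ for the mirror image of $u$, with $\bot^*=\top$. The map $u\mapsto u^*$ is an order-reversing involution.

Two points lie on at most one line. Hence the points form a simple matroid of rank three whose dependent triples are the collinear ones. For $S\subseteq L$, let $r(S)$ be the rank of the set of points below members of $S$. Explicitly, after $\bot$ is deleted from $S$,

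- $r(S)=|S|$ if $S$ consists of at most two points;
- otherwise, $r(S)=2$ if some line is an upper bound of $S$;
- otherwise, $r(S)=3$.

Define a polymatroid on $L\times L$ by $g(S)=r(S_1)+r(S_2)$, where $S_1,S_2$ are the two projections of $S$. Put $\hat u=(u,u^*)$. Then
$$g(\hat u)=3,\qquad g(\hat u\hat v)=3+\delta(u,v),$$
where $\delta(u,v)$ is the rank difference for comparable elements, is 2 for two distinct points or two distinct lines, and is 3 for a nonincident point and line.

Call a pair of distinct elements *good* unless it consists of two points without a common line or two lines without a common point. A good pair has a meet with $r(u\wedge v)=r(u)+r(v)-r(uv)$, and so does its mirror image. Therefore $w=(u\wedge v,\,u^*\wedge v^*)$ satisfies
$$g(w)=3-\delta(u,v),\qquad g(w\hat u)=g(w\hat v)=3.\tag{4}$$
We call $w$ the *common part* of the pair.

### 3.2 Small Subsets Are Linear

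**Lemma 1.** *The restriction of $g$ to any set of at most $4m$ elements is linear.*

**Proof.** It suffices to prove this for $r$. Given at most $4m$ elements of $L$, choose $j\in\{1,\dots,N-1\}$ so that they include none of $c_j,A_j,B_j$ or their mirror images. Delete the incidence of $c_j$ with $\ell$, and the mirror incidence. By the explicit description of $r$, this changes no rank among the given elements. We represent the modified configuration in $\mathbb Q^3$.

Choose the first two coordinates of the vectors $o,a_1,\dots,a_N$ generically. Let the third coordinate be 1 for $o,a_1,\dots,a_j$ and 2 for the rema's $a_i$. Put
$$b_i=a_i+o,\qquad c_i=a_i-a_{i+1}.$$
The points with third coordinate zero are exactly those of the modified line $\ell$.

*Triples of points.* As formal combinations of $o,a_1,\dots,a_N$, the points are the edge vectors of a graph. This graph is the cycle $a_1,\dots,a_N$ joined to the two adjacent vertices $0$ and $-o$. Its triangles are the lines $O_i,A_i,B_i$. Any other triple is formally independent, so its first two coordinates can be chosen freely. It is therefore dependent only if all three third coordinates vanish. Thus the dependent triples are exactly the prescribed ones. In particular, the points are distinct, the lines are distinct, and there are no extra incidences.

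*Triples of lines.* We show that three lines can be concurrent only at a point of the configuration. Say that $O_i$ uses the index $i$, that $A_i$ and $B_i$ use $i$ and $i+1$, and that $\ell$ uses no index.

Suppose that some index $i$ is used by exactly one of the three lines. Varying $a_i$ rotates that line about a fixed point of the configuration and leaves the other two lines unchanged. Generic concurrency can then occur only at that fixed point. If no such index exists, then, since $N\ge4$, the three lines include a pair $A_i,B_i$ or a pair $O_i,O_{i+1}$. These pairs meet at $c_i$ and $o$, respectively.

Consequently, the normal vectors of the lines represent the points of the modified mirror copy. Applying a generic invertible linear map to them prevents dependent triples that mix the two copies. □

### 3.3 The Whole Metric Is Not Shannon

The next proof lifts the configuration to rank four and intersects three pairwise coplanar lines. This method is due to Ingleton and Main [12] and Lindström [14], [15] for algebraic matroids. Yashfe [21] proved a Desargues-type theorem for limits of entropy functions. We give a direct proof of the version we need, using the copying device of Zhang and Yeung [22].

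**Lemma 2.** *No sequence of scaled Shannon distances on $L$ converges to $\delta$ on all good pairs.*

**Proof.** Suppose that such a sequence exists. For each of its members, with scale $\mu$, regard the partitions as random variables $Z_u$ on a uniformly chosen object. Write $H$ for Shannon entropy. Since $\delta(\bot,\top)=3$, we may pass to a subsequence, and apply the mirror symmetry if necessary, so that
$$\mu H(Z_\top|Z_\bot)\to3\alpha>0.$$

We will adjoin finitely many variables. A *copy of $T$ over $S$* is a variable $W$ such that $(W,S,Z_\bot)$ has the distribution of $(T,S,Z_\bot)$, and $W$ is independent of all earlier variables given $(S,Z_\bot)$. It is obtained by conditional resampling. We adjoin the same list of copies, specified below, to each member of the sequence. The functions $\alpha^{-1}\mu H(\,\cdot\,|Z_\bot)$ stay bounded, so a further subsequence converges to a polymatroid $f$. All information quantities below refer to $f$.

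*Step 1: ranks in $\Gamma$.* Say that $z$ is between $x$ and $y$ if $\delta(x,z)+\delta(z,y)=\delta(x,y)$. The following relations involve only good pairs:

- a point is between $\bot$ and each line through it;
- a line and $\bot$ are both between any two points of that line;
- $\bot$ and $\top$ are both between a nonincident point and line;
- every element is between $\bot$ and $\top$.

By (2), any two points of a line are independent under $f$, and they determine and are determined by the line. Since $\Gamma$ is connected and each of its lines has at least three points, all its points have the same $f$-value. A line and a point off it are independent, and they determine and are determined by $\top$. As $f(\top)=3$, points have value 1 and lines have value 2. Moreover, a line and a point off it determine the entire point set $E$ of $\Gamma$.

*Step 2: the lift.* Let $(\bar a,\bar b,\bar c)$ be a copy of $(a_2,b_2,c_1)$ over $\{o,a_1,b_1\}$. In each of the triples
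$$\{o,\bar a,\bar b\},\qquad\{a_1,\bar a,\bar c\},\qquad\{b_1,\bar b,\bar c\},$$
any two members determine the third. Also, $f(Sx)=f(S)+1$ for $S\subseteq E$ and $x\in\{\bar a,\bar b,\bar c\}$. Put
$$\Omega=E\cup\{\bar a,\bar b,\bar c\},\quad X_i=\{\bar a,a_i\},\quad Y_i=\{\bar b,b_i\},\quad \Pi=\{c_1,\dots,c_{N-1},\bar c\}.$$
Then $X_i$ and $Y_i$ have value 2. The sets $X_iY_i$, $X_iX_{i+1}$, and $Y_iY_{i+1}$ have value 3. The sets $X_iX_{i+1}Y_iY_{i+1}$ and $c_iX_jY_j$ have value 4. Hence, for all $i,j$,
$$I(X_i;Y_i)=1,\qquad I(X_iX_{i+1};Y_iY_{i+1})=2,\qquad f(c_i|X_jY_j)=1.\tag{5}$$

Say that $W$ *lies on* $S\subseteq\Omega$ if $I(W;\Omega|S)=0$. This property persists when $S$ is enlarged within $\Omega$. It also persists when a variable determined by $S$ is added to $W$.

*Step 3: moving around the polygon.* We construct $W_1,\dots,W_N$ such that $I(W_i;\Omega)=1$ and $W_i$ lies on each of $X_i$, $Y_i$, and $\Pi$. Take $W_1=\bar c$.

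Given $W_i$ with $i<N$, put $T=(W_i,c_i)$, $X=X_{i+1}$, and $Y=Y_{i+1}$. Since $W_i$ lies on $X_i$, we have $f(c_i|W_i)\ge f(c_i|X_i)=1$. Thus $I(T;\Omega)=2$. Also, $T$ lies on $X_iX$, on $Y_iY$, and on $\Pi$. It follows that
$$I(T;X)\ge I(T;X_iX)-f(a_i)=1,$$
and likewise $I(T;Y)\ge1$. In the other direction, (5) gives
$$I(T;XY)=2-I(T;\Omega|XY)\le2-f(c_i|XY)=1.$$
All three quantities therefore equal 1, and
$$I(X;Y|T)=I(X;Y)-I(T;X)-I(T;Y)+I(T;XY)=0.$$

Let $W=W_{i+1}$ be a copy of $T$ over $XY$, and let $\Omega'=\Omega\cup T$. Then
$$I(W;\Omega')=I(W;\Omega)=I(W;X)=I(W;Y)=1,$$
so $I(W;\Omega'|X)=I(W;\Omega'|Y)=0$. Inequality (3), applied to $\Omega'$, gives $I(W;\Omega'|T)=0$. Hence
$$I(W;\Omega|\Pi)\le I(T;\Omega|\Pi)+I(W;\Omega|T\Pi)=0.$$
This completes the induction.

*Step 4: the contradiction.* Put $T=(W_N,\bar c)$. Since $f(\bar cX_N)=f(a_1a_N\bar a)=3$, we have $f(\bar c|W_N)\ge f(\bar c|X_N)=1$. Thus $I(T;\Omega)=2$.

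The pair $(T,c_N)$ lies on both $X_NX_1$ and $Y_NY_1$. By (3) with $U=\emptyset$, and by (5),
$$2+f(c_N|T)=I(Tc_N;\Omega)\le2.$$
So $T$ determines $c_N$. Since $T$ lies on $\Pi$, this gives $f(c_N|\Pi)=0$. But $c_N\notin\ell$, so $f(\Pi c_N)=4$ and $f(\Pi)=3$, a contradiction. □

For a list $P$ of pairs, with repetitions allowed, write $\rho(P)$ for the sum of $\rho$ over its entries.

**Corollary 1.** *There are nonempty finite lists $P,Q$ of good pairs such that*
$$\rho(P)\le\rho(Q)\quad\text{for all }\rho\in\mathcal E(L),\qquad\text{while}\qquad\gamma:=\frac{\delta(P)}{\delta(Q)}>1.\tag{6}$$

**Proof.** By Lemma 2, $\delta$ is outside the closure of the projection of $\mathcal E(L)$ onto the good pairs. Some linear functional is therefore nonpositive on this convex cone and positive at $\delta$. Distances are nonnegative, so we can lower its coefficients slightly to rational values and keep both properties. Clear denominators, and let $P$ and $Q$ record the positive and negative coefficients. The list $P$ is nonempty because the functional is positive at $\delta$. The list $Q$ is then nonempty because $\mathcal E(L)$ contains the uniform metric. □

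## 4 From One Violated Inequality to Unbounded Distortion

We chain $k$ applications of (6), following the product pattern used in [20]. Put
$$K=3^k+1,\qquad \eta=\frac1{2k\gamma^k},\qquad R=\frac{2K}{\eta}.$$
All three numbers are rational.

### 4.1 The Gluing Graph

Treat the entries of $P$ and $Q$ as distinct letters, and order each pair arbitrarily. For $1\le i\le k$, the nodes at level $i$ of a graph $G_0$ are the words
$$t=(q_1,\dots,q_{i-1},\,\bullet\,,p_{i+1},\dots,p_k),\qquad q_j\in Q,\quad p_j\in P.$$
The *scale* $s_t$ is the product of the $\delta$-values of the $k-1$ letters. Each node has one *port* for each letter $(u,v)$ of $P$ or $Q$. The length of this port is $s_t\delta(u,v)\in[1,3^k]$.

Substituting the letter of a port for $\bullet$ gives a word of length $k$. Join a $Q$-port at level $i$ to the $P$-port at level $i+1$ that gives the same word, and regard this as an edge between their nodes. This matches the two sets of ports bijectively, and matched ports have equal length. The graph $G_0$ is bipartite, and its degrees are at most $b:=|P|+|Q|+1$.

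We next remove short cycles. For integers $b,j\ge3$, there is a $b$-regular graph of girth at least $j$ with at most $4b^j$ vertices [8]. Take $j=\lceil2^mR\rceil$, and let $G_1$ be the bipartite double cover of this graph. It has $M\le8b^j$ vertices. By König's theorem, both $G_0$ and $G_1$ have proper edge colorings with $b$ colors.

Let $G$ have the nodes $(t,z)\in V(G_0)\times V(G_1)$. Join $(t,z)$ to $(t',z')$ when $tt'$ and $zz'$ are edges of the same color. Levels, scales, and ports are inherited from $G_0$. Each color is a perfect matching of $G_1$, so the ports of consecutive levels are still matched bijectively. A cycle of $G$ projects to a nonbacktracking closed walk of $G_1$. Thus $G$ has girth at least $2^mR$.

### 4.2 A Polymatroid on the Graph

From now on, $t$ denotes a node of $G$. Place at $t$ a separate copy of $L\times L$, with the polymatroid
$$g_t(S)=s_t\,g(S)+(K-3s_t)\,\mathbf 1[S\ne\emptyset].$$
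For a subset $S$ of the union of these copies, let $S_t$ be its part at $t$, and put $h_0(S)=\sum_tg_t(S_t)$.

Consider an edge that matches the port $(u,v)$ at $t$ with the port $(u',v')$ at $t'$. Let $\lambda$ be their length, and let $w,w'$ be their common parts. Attach three weighted *links* to this edge:

| Link (one end at $t$, one at $t'$) | Weight |
|---|---|
| $\{w,w'\}$ | $K-\lambda-\eta$ |
| $\{\hat u,\hat u'\}$ | $\lambda$ |
| $\{\hat v,\hat v'\}$ | $\lambda$ |

The weights are positive. By (4), we have $g_t(w)=K-\lambda$, $g_t(\hat u)=g_t(\hat v)=K$, and $g_t(\hat u\hat v)=K+\lambda$. Hence every nonempty set $J$ of links of this edge satisfies
$$\mathrm{wt}(J)+\eta\le g_t(\text{ends of }J\text{ at }t),\tag{7}$$
and the same holds at $t'$.

For a general set $J$ of links, let $\bigcup J$ be the set of their ends. Let $\|J\|$ be the number of edges of $G$ that carry them, and call $J$ *acyclic* if these edges form a forest. Define
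$$\Delta(S,J)=h_0\Big(S\cup\bigcup J\Big)-\mathrm{wt}(J),\qquad h(S)=\min\Big\{2K,\ \min_{J\text{ acyclic}}\Delta(S,J)\Big\}.$$
Minimizing rank minus relations over extensions is familiar from Hrushovski's predimension constructions [10]. Here the charge $\eta$ and the cap $2K$ keep the minimizers too small to form a cycle together.

For acyclic $J$, choose one root in each component of its forest, counting isolated nodes as components. Apply (7) to every other node and the edge toward its root. This gives
$$\Delta(S,J)\ge\sum_{\text{roots }t}g_t(S_t)+\eta\|J\|.\tag{8}$$

**Lemma 3.** *The function $h$ is a polymatroid. Let $V$ consist of the elements $\hat u$, $u\in L$, at all nodes. Then $d=d_h/2$ is a metric on $V$ with the following properties:*

1. *$d(\hat u,\hat v)=s_t\delta(u,v)$ within the copy at $t$;*
2. *corresponding ends of matched ports are at distance at most $\eta$.*

**Proof.** Monotonicity is clear, and (8) gives $h(\emptyset)=0$. If $h(S)=2K$ or $h(S')=2K$, the submodular inequality for $S,S'$ follows from monotonicity and the cap.

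Otherwise, take minimizers $J,J'$. By (8), each uses fewer than $R$ edges. The girth is at least $2R$, so $J\cup J'$ is acyclic, as is $J\cap J'$. Since $h_0$ is monotone and submodular and the weights are additive,
$$\Delta(S\cup S',J\cup J')+\Delta(S\cap S',J\cap J')\le\Delta(S,J)+\Delta(S',J').$$
Thus $h$ is submodular.

Suppose that $S$ lies at a single node $t$. Taking $J=\emptyset$ gives $h(S)\le g_t(S)<2K$, and choosing $t$ as a root in (8) gives equality. Therefore $h(x)=K$ for $x\in V$, so $d(x,y)=h(xy)-K$, and property 1 follows.

For property 2, use the links $\{w,w'\}$ and $\{\hat u,\hat u'\}$. By (4), they give
$$h(\hat u\hat u')\le2K-(K-\eta)=K+\eta.$$
The same argument applies to $\hat v,\hat v'$.

Finally, let $x,y\in V$ be at different nodes. If the forest of $J$ connects these nodes, (8) gives $\Delta(xy,J)\ge K+\eta$. If not, it gives $\Delta(xy,J)\ge2K$. Hence $d(x,y)>0$. □

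**Lemma 4.** *The restriction of $h$ to any $U\subseteq V$ with $|U|\le m$ is linear.*

**Proof.** For each $S\subseteq U$ with $h(S)<2K$, choose a minimizer $J_S$. Their union $J^*$ uses fewer than $2^mR$ edges, so it is acyclic. Consequently,
$$h(S)=\min\Big\{2K,\ \min_{J\subseteq J^*}\Delta(S,J)\Big\}\qquad\text{for all }S\subseteq U.\tag{9}$$

Every leaf of the forest of $J_S$ carries an element of $S$. Otherwise, by (7), deleting the links of its edge would decrease $\Delta$. The forest of $J^*$ therefore has at most $m$ leaves, and so its degrees are at most $m$. It follows that $U\cup\bigcup J^*$ has at most $4m$ elements at each node. By Lemma 1, $h_0$ is linear on this set.

Apply (1) once for each link of $J^*$, using its two ends as $F$ and its weight as $w$. Each application is allowed because $\Delta(\emptyset,J)\ge0$ for all $J\subseteq J^*$. The result is the inner minimum in (9). Truncating at $2K$ completes the proof. □

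### 4.3 The Lower Bound

**Theorem 1.** *For every $m\ge1$ there is a $\theta>0$ such that, for all sufficiently large $n$, there is a polymatroid metric $(V,d)$ on at most $n$ points satisfying the following:*

1. *its restriction to any set of at most $m$ points is a scaled Shannon distance;*
2. $\mathrm{sd}(V,d)\ge(\log n)^\theta$.

**Proof.** Take the metric of Lemma 3. Property 1 follows from Lemma 4 and Fact II.

Suppose that $d\le\rho\le Dd$, with $\rho\in\mathcal E(V)$ and $D\le\gamma^k$. Let $P_i$ and $Q_i$ list all $P$-ports and all $Q$-ports at level $i$. Summing (6) over the nodes of that level gives $\rho(P_i)\le\rho(Q_i)$.

By the triangle law and Lemma 3, the $\rho$-lengths of matched ports differ by at most $2D\eta\le1/k$. Every port has $\rho$-length at least 1. Hence
$$\rho(Q_i)\le(1+1/k)\,\rho(P_{i+1}).$$
Combining these inequalities yields
$$M\delta(P)^k=d(P_1)\le\rho(P_1)\le e\,\rho(Q_k)\le eD\,d(Q_k)=eDM\delta(Q)^k.$$
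Thus $\mathrm{sd}(V,d)\ge\gamma^k/e$.

The number of points is at most $|L|\,k\,b^kM$, and $R=4k\gamma^k(3^k+1)$. Therefore
$$\log|V|=O_m\big(k(3\gamma)^k\big),$$
which is at most $(4\gamma)^k$ for large $k$. Take $k=\lfloor\log\log n/\log(4\gamma)\rfloor$. Any positive $\theta<\log\gamma/\log(4\gamma)$ then works. □

**Corollary 2.** *Fix any finite list of homogeneous linear inequalities among pairwise distances that are valid for the Shannon distance. The polymatroid metrics that satisfy every instance of these inequalities have unbounded Shannon distortion.*

**Proof.** Apply Theorem 1 with $m$ at least the number of points in each inequality. □

## 5 From Polymatroids to Partition Entropy

A partition entropy depends only on block proportions, and it must satisfy the postulates on every data set. We now show that one such function reproduces every polymatroid metric to any accuracy.

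### 5.1 Combining Entropies

For $0<s\le1$, let
$$\mathcal T_s(\pi)=1-\sum_ip_i^{1+s},$$
where the $p_i$ are the relative block sizes. Up to scale, these are the entropies studied by Daróczy [7], and $\mathcal T_1$ is the Gini index.

Each $\mathcal T_s$ is a partition entropy. Postulates 1 and 3 are immediate. For Postulate 2, let $x_B$ be the vector of proportions $|B\cap C|/|A|$, $C\in\sigma$, and write $|x|$ for the sum of the entries of $x$. Then
$$\mathcal C^2(\pi,\sigma)=\sum_{B\in\pi}|x_B|^s\chi(x_B),\qquad \chi(x)=|x|\,\mathcal T_s(x/|x|).$$
The function $\chi$ is nonnegative, and it is superadditive by concavity. Hence $|x|^s\chi(x)$ is superadditive, and merging blocks of $\pi$ cannot decrease the sum. In particular,
$$\mathcal T_s(\pi\wedge\sigma)\le\mathcal T_s(\pi)+\mathcal T_s(\sigma).\tag{10}$$

We combine entropies through the multilinear extension of a submodular function [6].

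**Lemma 5.** *Let $h$ be a polymatroid on $V$, and let $z_x$, $x\in V$, be nonnegative partition entropies. Let the random set $\mathcal R(\pi)$ contain each $x$ independently with probability $1-e^{-z_x(\pi)}$. Then $\mathbb E\,h(\mathcal R(\pi))$ is a partition entropy.*

**Proof.** Write the expectation as $\Phi(z)$, where $z=(z_x(\pi))_x$, and write $\mathcal R_z$ for the random set. The function $\Phi$ is nondecreasing, which gives Postulates 1 and 3.

The set $\mathcal R_{z+a}$ is distributed as the union of independent sets $\mathcal R_z$ and $\mathcal R_a$. By submodularity, $\Phi(z+a)-\Phi(z)$ is therefore nonincreasing in $z$ for each $a\ge0$.

Let $\pi\subseteq\pi'$ have vectors $z,z'$, and let $a,a'$ be the increments caused by refining them with $\sigma$. Then $z\ge z'$ and $0\le a\le a'$. Hence
$$\Phi(z+a)-\Phi(z)\le\Phi(z'+a)-\Phi(z')\le\Phi(z'+a')-\Phi(z').$$
This is Postulate 2. □

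### 5.2 One Entropy for All Polymatroid Metrics

**Lemma 6.** *There is a partition entropy $\mathcal H_*$, with values in $[0,2]$, whose distance $d_*=d^2_{\mathcal H_*}$ is a metric on the partitions of every data set and has the following property. For every finite polymatroid metric $(V,d)$ and every $\varepsilon>0$, there are partitions $\pi_x$ of one data set and a $\mu>0$ such that*
$$d(x,y)\le\mu\,d_*(\pi_x,\pi_y)\le(1+\varepsilon)\,d(x,y)\qquad\text{for all }x,y\in V.$$

**Proof.** For positive integers $t$, put
$$s(t)=4^{-t^2},\qquad z_t=t\,2^{t^2+1}\,\mathcal T_{s(t)}.$$
Let $\pi_u$ be any partition with one block of proportion $1-\beta$, where $\beta=2^{-u^2}$, and with all other blocks of proportion $2^{-1/s(u)}$. Any finitely many such partitions exist on a common data set whose size is a large power of two. We have
$$\mathcal T_s(\pi_u)=(1-\beta)\big(1-(1-\beta)^s\big)+\beta\big(1-2^{-s/s(u)}\big).$$
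The first term is at most $s\beta$. Thus $\mathcal T_s(\pi_u)\le2\beta\min\{1,s/s(u)\}$, while $\mathcal T_{s(u)}(\pi_u)\ge\beta/2$. Consequently,
$$z_u(\pi_u)\ge u,\qquad z_t(\pi_u)\le4t\,2^{-|t^2-u^2|}\le4t\,2^{-t-u}\quad(t\ne u).\tag{11}$$

List all rational-valued polymatroids that induce metrics, each infinitely often, as $h_1,h_2,\dots$. Rescale them so that $h_j\le2^{-j}$. Identify their ground sets with disjoint finite sets $V_j$ of positive integers, to be chosen below. Let $\mathcal R(\pi)$ contain each positive integer $t$ independently with probability $1-e^{-z_t(\pi)}$, and define
$$\mathcal H_*(\pi)=\mathcal T_1(\pi)+\sum_{j\ge1}\mathbb E\,h_j(\mathcal R(\pi)\cap V_j).$$
By Lemma 5, this is a partition entropy with values in $[0,2]$. The term $\mathcal T_1$ makes the distance between distinct partitions positive.

For $S\subseteq V_j$, put $\pi_S=\bigwedge_{u\in S}\pi_u$. By (10), (11), and a union bound,
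$$\Pr[\mathcal R(\pi_S)\ne S]\le9\sum_{u\in S}2^{-u},\qquad \mathcal T_1(\pi_S)\le2\sum_{u\in S}2^{-u}.$$
The sum of the $h_j$ takes values in $[0,1]$, so
$$|\mathcal H_*(\pi_S)-h_j(S)|\le11\sum_{u\in S}2^{-u}.$$
Choose the sets $V_j$ successively, with $\min V_j$ so large that $d_*$ reproduces $d_{h_j}$ with distortion at most $1+1/j$. The polymatroids on a fixed set form a rational polyhedral cone, so the rational-valued ones are dense. The lemma follows. □

**Theorem 2.** *The bounded partition entropy $\mathcal H_*$ has the following property. For every $m\ge1$ there is a $\theta>0$ such that, for every $\varepsilon>0$ and all sufficiently large $n$, some data set has a family $\mathcal F$ of at most $n$ partitions with*
$$\mathrm{sd}(\mathcal F,d_*)\ge(\log n)^\theta,$$
*while every subfamily of at most $m$ partitions has Shannon distortion at most $1+\varepsilon$. Every family of $n\ge2$ partitions has Shannon distortion $O(\log n)$.*

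**Proof.** We may assume $\varepsilon\le1$. Apply Lemma 6 to the metric of Theorem 1. The lower bound loses at most a factor of two, which is absorbed by decreasing $\theta$. The upper bound is Fact I. □

## 6 Other Distances and Normalization Issues

The other examples in [16] are the Mirkin metric $d^2_{gin}$ and the distances
$$d^1(\pi,\sigma)=\mathcal C^1(\pi,\sigma)+\mathcal C^1(\sigma,\pi),\qquad \mathcal C^1(\pi,\sigma)=\sum_{B\in\pi}\frac{|B|}{|A|}\,\mathcal H(\sigma_B).$$
Here $\sigma_B$ is the restriction of $\sigma$ to $B$, and $\mathcal H$ is one of
$$\mathcal H_{gin}=1-\sum_ip_i^2,\qquad\mathcal H_{goo}=1-\max_ip_i,\qquad\mathcal H_{pal}=\sum_ip_ie^{1-p_i}.$$
We subtract from $d^1_{pal}$ its minimum value 2.

**Corollary 3.** *On any finite family of partitions, each of $d^2_{gin}$, $d^1_{gin}$, $d^1_{goo}$, and $d^1_{pal}-2$ agrees with a member of $\mathcal E$ up to distortion four. Hence the families in Theorem 2 need distortion at least $\frac14(\log n)^\theta$ in each of these distances, on any data set.*

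**Proof.** The Mirkin metric is the probability that a random ordered pair of objects is together in exactly one of the two partitions. It belongs to $\mathcal E$ by Fact I.

Let $B\in\pi$ and $B'\in\sigma$ be the blocks of a random object, and put
$$\rho(\pi,\sigma)=\mathbb E\,\frac{|B\,\triangle\,B'|}{|B\cup B'|}.$$
This is the probability that $B$ and $B'$ have different first elements in a random ordering of the data set [4]. Thus $\rho\in\mathcal E$ by Fact I. Since
$$d^1_{gin}=\mathbb E\left[\frac{|B\setminus B'|}{|B|}+\frac{|B'\setminus B|}{|B'|}\right],$$
we have $\rho\le d^1_{gin}\le2\rho$. The remaining cases follow from
$$\mathcal H_{goo}\le\mathcal H_{gin}\le2\mathcal H_{goo},\qquad\mathcal H_{gin}\le\mathcal H_{pal}-1\le(e-1)\mathcal H_{gin}.$$
An embedding of distortion $D$ into any of these distances therefore gives Shannon distortion at most $4D$. □

Normalization does not remove the gap. After subtracting the minimum, Luo et al. divide $d(\pi,\sigma)$ by its maximum over $\pi$. For a metric on the partitions of a fixed data set, this maximum lies between half the diameter and the diameter. Each distance above is a metric or is within a constant factor of one. Normalizing the source, the target, or both therefore changes our bounds only by an absolute constant factor.

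## 7 Conclusions

The postulates of [16] admit a distance that neither the Shannon distance nor any other example in that paper can imitate within a constant factor. For $n$ clusterings, the worst Shannon distortion lies between a positive power of $\log n$ and $O(\log n)$. For polymatroid metrics, the gap remains unbounded after any finite list of valid linear inequalities among distances is imposed.

The exponent $\theta$ comes from a separation argument, and its best value remains open. The entropy $\mathcal H_*$ is built for the lower bound and is not proposed for practical validation. Its hard families use data sets of at least doubly exponential size in the number of clusterings, and we do not know whether data sets of polynomial size suffice.
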